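# The Price of Limited Feedback in Fair Scheduling for Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\alpha$-fair user selection for decentralized coded caching over a Rayleigh fading broadcast channel, with $K$ independent users whose mean SNRs lie in a fixed interval. Combes, Ghorbel, Kobayashi and Yang stated that a single SNR threshold is asymptotically optimal. We show that for every $\alpha>0$ this can fail by a constant, and we determine exactly the SNR intervals on which it holds. Drawing the threshold at random restores optimality. The resulting utility is within $O(K^{-1/2})$ of the best selection policy with full channel knowledge, and within $O(\log K/K)$ of the best selection policy with one round of one-bit feedback. When the empirical distribution of the mean SNRs converges, we also find the exact second-order coefficient of the optimal utility for every size of the feedback alphabet, in two regimes. The scale is $K^{-2/3}$ if the limiting problem has one nondegenerate threshold. It is $K^{-1/2}$ if $\alpha>0$ and the limiting problem needs $n\ge2$ thresholds. In the latter case, $n+1$ feedback symbols are necessary and sufficient to match full channel knowledge up to $o(K^{-1/2})$.

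## I. Introduction

Coded caching [1], [2] uses the memories of the receivers to turn distinct requests into common multicast messages. Over an ideal shared link, the delivery time stays bounded as the number of users $K$ increases. Over a fading channel, each multicast message is slowed down by its weakest receiver, and serving all users at once cancels this gain [3].

One remedy is to serve only the users whose channels are currently good. For identical fading statistics and the sum rate objective, a fixed SNR threshold with one-bit feedback gives a scalable delivery rate [3], [4]. Related selection rules appear in opportunistic multicasting [5]. Other works change the delivery scheme through queue control, coding across channel states or superposition [6]–[8]. The closest work to ours is that of Combes, Ghorbel, Kobayashi and Yang [9], who consider user selection with unequal statistics and $\alpha$-fair utilities [10]. Their main result [9, Theorem 3] states that one threshold achieves the optimal utility up to $o(1)$, for all bounded statistics. It gives no speed of convergence, and we know of no later work that does. We keep their model and their delivery scheme, so all optimality statements below concern user selection policies.

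We make three contributions.

1. We show that a *randomized* threshold is optimal up to $O(K^{-1/2})$, uniformly over mean SNRs in a fixed interval. No other use of one round of one-bit feedback improves on it by more than $O(\log K/K)$ (Theorem 1).
2. For convergent topologies, we compute the exact gain from $q$ feedback symbols, for every $q$ and for full channel knowledge (Theorem 2). Its scale is $K^{-2/3}$ with one nondegenerate threshold, and $K^{-1/2}$ when $\alpha>0$ and several thresholds are needed. The key step reduces arbitrary user-dependent quantizers to $q-1$ common thresholds.
3. For $\alpha>0$, we give a necessary and sufficient condition on the SNR interval for the optimality claim of [9] to hold (Theorem 3). The claim holds whenever the mean SNRs differ by a factor of at most $3+2\sqrt2$, and it can fail for any larger factor.

Two of our tools are classical. The optimality and uniqueness arguments for the law of the threshold follow those of Jewell [11] and Lindsay [12] for mixture likelihoods. The cube-root scale, with its Brownian limit, is known from the strength of fibre bundles [13] and from statistics [14], and the Brownian constant is evaluated in [15]. Those works treat the maximum of a fully observed process. Here the observations are quantized, and the rate of each user must also be controlled.

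Sections II and III give the model and the objective. Section IV introduces our policies. Section V states and proves the results, and Section VI gives an example.

We write $[k]=\{1,\dots,k\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Logarithms are natural, $W_0$ is the Lambert function, and convergence of measures is weak convergence.

## II. System Model

A server delivers distinct files to $K\ge2$ users. Each user caches a fraction $m\in(0,1)$ of every file by decentralized placement. Serving $k$ users then takes
$$T(m,k)=\tau\,\big(1-(1-m)^k\big),\qquad \tau=\frac{1-m}{m},$$
file transmissions [2].

**Property 1.** For $k\ge1$, we have $T(m,1)\le T(m,k)\le\tau$ and $1/T(m,k)\le 1/\tau+1/k$.

The last bound follows from Bernoulli's inequality, since $1/T(m,k)-1/\tau=\tau^{-1}/((1+1/\tau)^k-1)$.

The SNRs $h_1,\dots,h_K$ are independent across users and frames. Each $h_i$ is exponential with mean $\gamma_i$ in a fixed interval $[\underline\gamma,\overline\gamma]\subset(0,\infty)$. Put $\lambda_i=1/\gamma_i$, $a=1/\overline\gamma$ and $b=1/\underline\gamma$. The *topology* is the probability measure $\nu_K=\frac1K\sum_i\delta_{\lambda_i}$ on $[a,b]$.

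In each frame the server selects a group $\mathcal J\subseteq[K]$. Users outside $\mathcal J$ receive nothing, and each user in $\mathcal J$ receives the rate
$$\frac{\log(1+\min_{j\in\mathcal J}h_j)}{T(m,|\mathcal J|)}.\tag{1}$$

## III. Problem Formulation

### A. Feedback

A policy may use a common random seed $\omega$, independent of $\boldsymbol h=(h_1,\dots,h_K)$. For an integer $q\ge2$, the class $\Pi_q$ consists of the following policies. User $i$ reports a symbol $Q_i\in[q]$, which is a measurable function of $(\omega,h_i)$. The server then chooses $\mathcal J$ as a function of $(\omega,Q_1,\dots,Q_K)$. Users may have different quantizers, and the quantization cells need not be intervals.

In the class $\Pi_\infty$, the group is any measurable function of $(\omega,\boldsymbol h)$. The law of $\boldsymbol h$ has no atoms and there are finitely many groups. By the purification theorem of [16], every policy in $\Pi_\infty$ therefore has the same average rates as a deterministic one. Hence $\Pi_\infty$ gives the benchmark of [9].

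### B. Objectives

Let $U_i^\pi$ be the expected rate of user $i$ under $\pi$. For $\alpha\ge0$, let $g(x)=(x^{1-\alpha}-1)/(1-\alpha)$, with $g=\log$ when $\alpha=1$. Define
$$V(\pi)=\frac1K\sum_{i=1}^K g(U_i^\pi),\qquad V_{K,q}=\sup_{\pi\in\Pi_q}V(\pi).$$
Below, $C$ and $\eta$ denote positive constants. Unless stated otherwise, they depend only on $\alpha,m,\underline\gamma,\overline\gamma$ and $q$.

## IV. Fair Scheduling

### A. Randomized thresholds and menus

A *menu* is a nonempty finite set $\mathcal C\subset[0,\infty)$ of thresholds. A *menu policy* draws a menu from the seed. Each user reports which thresholds its SNR reaches. The server picks some $\hat c\in\mathcal C$ and serves $\{i:h_i\ge\hat c\}$. This policy belongs to $\Pi_q$ if $|\mathcal C|<q$ always holds.

Write
$$R(c)=\frac{\log(1+c)}{\tau},\qquad r_\lambda(c)=R(c)e^{-\lambda c}.$$
By Property 1, a menu policy satisfies
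$$U_i^\pi\ge\tilde U_i:=\mathbb E\big[R(\hat c)\mathbf 1\{h_i\ge\hat c\}\big].\tag{2}$$
Our achievability proofs use only (2), so they remain valid if the server transmits at rate $\log(1+\hat c)$.

The *randomized threshold policy* $\pi_\mu\in\Pi_2$ uses a single threshold drawn from a law $\mu$. For this policy $\tilde U_i=u_\mu(\lambda_i)$, where $u_\mu(\lambda)=\int r_\lambda\,d\mu$.

### B. The deterministic problem

For a probability measure $\nu$ on $[a,b]$, consider the concave program
$$\max_\mu F(\mu,\nu),\qquad F(\mu,\nu)=\int g(u_\mu(\lambda))\,\nu(d\lambda),\tag{3}$$
over laws $\mu$ on $[0,\infty)$. Given a maximizer $\mu^\star$, define
$$w=u_{\mu^\star}^{-\alpha},\qquad \Psi(c)=\int w(\lambda)r_\lambda(c)\,\nu(d\lambda),\qquad \Psi^\star=\max\Psi,\qquad S=\operatorname{argmax}\Psi.$$
When $\nu=\nu_K$, we denote these objects by $\mu_K,w_K,\Psi_K,\Psi_K^\star$, and the value of (3) by $\bar V_K$.

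Let $s(c)=(1+c)\log(1+c)$. Let $I=[c_-,c_+]$, where $s(c_-)=\underline\gamma$ and $s(c_+)=\overline\gamma$.

**Proposition 1.**

(i) A maximizer $\mu^\star$ exists. It is supported on $S$, which is a finite subset of $I$, and $\int w\,u_{\mu^\star}\,d\nu=\Psi^\star$.

(ii) We have $|S|\le|\operatorname{supp}\nu|$. The functions $\lambda\mapsto r_\lambda(c)$, $c\in S$, are linearly independent in $L^2(\nu)$.

(iii) If $\alpha>0$ or $|S|=1$, then $\mu^\star$ is unique. In that case $\nu_K\to\nu$ implies that $\mu_K\to\mu^\star$, that $w_K\to w$ uniformly, and that $\Psi_K\to\Psi$ uniformly together with two derivatives. This holds for any sequence of probability measures $\nu_K$ on $[a,b]$.

The proof is in the Appendix. By (i), the functions $u_{\mu^\star}$ and $w$ lie between two positive constants. By (ii), the number of thresholds never exceeds the number of user classes.

## V. Fair Scheduling for a Large Number of Users

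### A. Main results

The first result holds for every number of users.

**Theorem 1.** For all $\alpha\ge0$, $K\ge2$ and $\gamma_1,\dots,\gamma_K\in[\underline\gamma,\overline\gamma]$,
$$\bar V_K\le V(\pi_{\mu_K})\le V_{K,2}\le\bar V_K+C\frac{\log K}{K},\qquad V_{K,\infty}\le\bar V_K+\frac{C}{\sqrt K}.$$

The second result gives the value of each additional feedback symbol. Let $B$ be a standard two-sided Brownian motion, and define
$$M_q=\sup_{\mathcal T\subset\mathbb R,\ 0<|\mathcal T|<q}\ \mathbb E\max_{t\in\mathcal T}\Big(B(t)-\frac{t^2}2\Big).$$
Then $M_2=0$, and $M_\infty=\mathbb E\max_{t\in\mathbb R}(B(t)-t^2/2)=0.99619\ldots$ by [15, (2.5)].

**Theorem 2.** Assume that $\nu_K\to\nu$, and fix $q\in\{2,3,\dots,\infty\}$.

(a) Let $\alpha\ge0$. Suppose that $S=\{c_*\}$ and $\beta:=-\Psi''(c_*)>0$. Put $\sigma^2=R(c_*)^2\int w(\lambda)^2\lambda e^{-\lambda c_*}\nu(d\lambda)$. Then
$$V_{K,q}=\bar V_K+\big(\sigma^4/\beta\big)^{1/3}M_q\,K^{-2/3}+o(K^{-2/3}).$$
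Moreover, $M_q<M_\infty$ for every finite $q$.

(b) Let $\alpha>0$, and write $\mu^\star=\sum_{j=1}^np_j\delta_{c_j}$ with distinct $c_j$ and positive $p_j$. Let $\Gamma$ be a centered Gaussian vector with
$$\mathbb E\,\Gamma_j\Gamma_k=R(c_j)R(c_k)\int w(\lambda)^2\Big(e^{-\lambda\max(c_j,c_k)}-e^{-\lambda(c_j+c_k)}\Big)\nu(d\lambda),\tag{4}$$
and define
$$\kappa_q=\min_{y\in\mathbb R^n}\ \max_{A\subseteq[n],\ 0<|A|<q}\Big\{\mathbb E\max_{j\in A}(\Gamma_j-y_j)+\sum_{j=1}^np_jy_j\Big\}.\tag{5}$$
Then
$$V_{K,q}=\bar V_K+\kappa_qK^{-1/2}+o(K^{-1/2}).$$
Moreover, $\kappa_2=0$, $\kappa_q<\kappa_{q+1}$ for $2\le q\le n$, and $\kappa_q=\kappa_\infty$ for $q\ge n+1$.

In both cases, menu policies attain the expansion.

Thus $V_{K,\infty}-V_{K,q}=o(K^{-1/2})$ holds in (b) if and only if $q\ge n+1$. The next subsection shows that $n=2$ occurs for every $\alpha>0$. So the order $K^{-1/2}$ in Theorem 1 cannot be improved in general, by any policy in $\Pi_2$.

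### B. When one threshold is optimal

The threshold $c^\star$ of [9] maximizes $c\mapsto F(\delta_c,\nu_K)$. For $\alpha=0$ the program (3) is linear, so we may take $\mu_K=\delta_{c^\star}$ in Theorem 1. For $\alpha>0$ the answer is as follows. We deduce it from Theorems 1 and 2, whose proofs do not use it.

**Theorem 3.** Let $\alpha>0$, and consider the condition
$$\Big(1-\frac s{\overline\gamma}\Big)\Big(\frac s{\underline\gamma}-1\Big)\le1+W_0(s)\qquad\text{for all }s\in[\underline\gamma,\overline\gamma].\tag{6}$$

(i) If (6) holds, then $\mu_K=\delta_{c^\star}$ for every topology, and this threshold is asymptotically optimal. If (6) is strict for all $s$, then $V_{K,\infty}-V(\pi_{\delta_{c^\star}})=\Theta(K^{-2/3})$ along every sequence of topologies.

(ii) If (6) fails, there is a sequence of topologies with $\gamma_i\in\{\underline\gamma,\overline\gamma\}$ such that
$$\liminf_{K\to\infty}\Big(V_{K,\infty}-\sup_{c\ge0}V(\pi_{\delta_c})\Big)>0.$$

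(iii) Condition (6) holds strictly if $\overline\gamma/\underline\gamma\le3+2\sqrt2$. For any fixed larger ratio, it fails when $\overline\gamma$ is small enough.

**Proof.** For any $\nu$, define on $(0,\infty)$
$$D(c)=\frac{\Psi^\star-\Psi(c)}{R(c)}=\frac{\tau\Psi^\star}{\log(1+c)}-\int w(\lambda)e^{-\lambda c}\nu(d\lambda).\tag{7}$$
Then $D\ge0$, and $D=D'=0$ on $S$. Let $\partial=d/dc$ and $s=s(c)$, so that $\log(1+c)=W_0(s)$. Differentiation gives
$$(\partial+a)(\partial+b)D=\tau\Psi^\star\,\frac{1+W_0(s)-(1-as)(bs-1)}{s^2\log(1+c)}+\int(\lambda-a)(b-\lambda)\,w\,e^{-\lambda c}\,d\nu.\tag{8}$$

(i) We have $(1-as)(bs-1)\le0$ outside $[\underline\gamma,\overline\gamma]$. So under (6) the right side of (8) is nonnegative, analytic and not identically zero. Hence $e^{bc}(D'+aD)$ is strictly increasing. It vanishes on $S$, so $|S|=1$. Taking $\nu=\nu_K$ gives $\mu_K=\delta_{c^\star}$, and Theorem 1 applies.

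If (6) is strict, then (8) gives $D''>0$ on $S$, that is, $\beta>0$. By Theorems 1 and 2(a), the gap multiplied by $K^{2/3}$ has a positive finite limit along every subsequence on which $\nu_K$ converges. The claim follows by compactness.

(ii) Suppose that (6) fails at $s(\tilde c)$, so that $\tilde c\in(c_-,c_+)$. Consider $\nu^\theta=\theta\delta_a+(1-\theta)\delta_b$ for $\theta\in[0,1]$. Assume that the maximizer of (3) is a point mass for every $\theta$. By Proposition 1(iii), its location moves continuously from $c_-$ to $c_+$, so it equals $\tilde c$ for some $\theta$. For that $\theta$ we have $D(\tilde c)=D'(\tilde c)=0$. The integral in (8) vanishes, so $D''(\tilde c)<0$. This contradicts $D\ge0$.

Hence some $\nu=\nu^\theta$ has a maximizer with exactly two atoms. By uniqueness,
$$\max_{c\in I}F(\delta_c,\nu)<F(\mu^\star,\nu).\tag{9}$$

Take two-class topologies $\nu_K\to\nu$. We claim that under $\pi_{\delta_c}$ we have $U_i\le r_{\lambda_i}(c)+o(1)$, uniformly in $i$ and $c$. Fix $L$. Uniformly in $c\le L$, we have $|\mathcal J|\to\infty$ and $\min_{\mathcal J}h_j-c\to0$ in probability. Also, the rate of user $i$ is at most $\log(1+h_i)/T(m,1)$, which is bounded in $L^2$. This proves the claim for $c\le L$. For $c>L$, we have $U_i\le\mathbb E[\log(1+h_i)\mathbf 1\{h_i>L\}]/T(m,1)$, which is uniformly small when $L$ is large.

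Projecting $c$ onto $I$ does not decrease any $r_\lambda(c)$, as shown in the Appendix. Therefore
$$\sup_{c\ge0}V(\pi_{\delta_c})\le\max_{c\in I}F(\delta_c,\nu)+o(1).\tag{10}$$
Since $V_{K,\infty}\ge F(\mu^\star,\nu_K)\to F(\mu^\star,\nu)$, inequality (9) proves (ii).

(iii) With $\rho=\overline\gamma/\underline\gamma$, the left side of (6) has maximum $(\rho-1)^2/(4\rho)$. This is at most $1$ exactly when $\rho\le3+2\sqrt2$. Finally, $W_0(s)>0$ for $s>0$, and $W_0(s)\to0$ as $s\to0$. $\square$

The step of [9] that fails is in its Section V-F, where the optimal policy is replaced by one maximizer of the weighted sum rate. This preserves the weighted sum. When there are several maximizers, it need not preserve the individual rates. Such ties are stable under small changes of the topology, because (9) is a strict inequality.

### C. Proof element 1: fluctuations

For real weights with $|w_i|\le\overline w$, define
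$$\psi(c)=\frac{R(c)}K\sum_{i=1}^Kw_i\mathbf 1\{h_i\ge c\},\qquad G_K(c)=\sqrt K\,\big(\psi(c)-\mathbb E\psi(c)\big).$$
In this subsection and the next, constants may also depend on the bounds on the weights.

**Proposition 2.** For $0\le x\le c_++1$ and $1/K\le\delta\le1$,
$$\Big\|\sup_{c\ge0}|G_K(c)|\Big\|_4\le C,\qquad\Big\|\sup_{c\ge0,\ |c-x|\le\delta}|G_K(c)-G_K(x)|\Big\|_4\le C\sqrt\delta.$$

**Proof.** Let $N(c)=\sum_iw_i(\mathbf 1\{h_i\ge c\}-e^{-\lambda_ic})$, with $N(\infty)=0$. For $x_1<x_2\le\infty$, let $Z$ be the number of $h_i$ in $[x_1,x_2)$.

Symmetrize $N(c)-N(x_1)$ with independent random signs, and condition on $\boldsymbol h$. As $c$ runs over $[x_1,x_2]$, the symmetrized process runs through the partial sums of $Z$ independent, bounded, symmetric terms. The inequalities of Doob and Khintchine give
$$\mathbb E\sup_{x_1\le c\le x_2}|N(c)-N(x_1)|^4\le C\,\mathbb EZ^2\le C\big((\mathbb EZ)^2+\mathbb EZ\big).$$

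Taking $[x_1,x_2]=[k,\infty]$ yields $\|\sup_{c\ge k}|N(c)|\|_4\le C\sqrt Ke^{-ak/4}$. Multiply by $R(k+1)/\sqrt K$ and sum over integers $k\ge0$ to get the first bound.

For the second bound, write
$$\sqrt K\big(G_K(c)-G_K(x)\big)=R(c)\big(N(c)-N(x)\big)+\big(R(c)-R(x)\big)N(x).$$
It remains to note that $R$ is Lipschitz, and that $\mathbb EZ\le2bK\delta$ for an interval of length at most $2\delta$. $\square$

### D. Proof element 2: reduction to menus

The next proposition is the core of the converse. It holds for arbitrary quantizers.

**Proposition 3.** Let $0<\underline w\le w_i\le\overline w$ and $q\in\{2,3,\dots,\infty\}$. Every $\pi\in\Pi_q$ satisfies
$$\frac1K\sum_iw_iU_i^\pi\le\sup_{0<|\mathcal C|<q}\mathbb E\max_{c\in\mathcal C}\psi(c)+C\frac{\log K}K,$$
where the supremum is over deterministic menus.

**Proof.** Let $H=\min_{j\in\mathcal J}h_j$, with $H=0$ if $\mathcal J$ is empty. Put
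$$Y=\frac{R(H)}K\sum_{i\in\mathcal J}w_i\le\psi(H).$$
By (1), Property 1 and Jensen's inequality,
$$\frac1K\sum_iw_iU_i^\pi\le\mathbb EY+\frac{\overline w}K\,\mathbb E\log\Big(1+\sum_ih_i\Big)\le\mathbb EY+C\frac{\log K}K.$$
Since $\psi$ is left-continuous, its supremum can be taken over the rationals. Monotone convergence then settles the case $q=\infty$.

Now let $q<\infty$. By conditioning on the seed, we may assume that the policy is deterministic. Write $\bar\psi=\mathbb E\psi$ and $\Lambda=\max\bar\psi$. The number $\Lambda$ lies between two positive constants. Choose constants $0<c'<c''$ such that $\bar\psi\le\Lambda/4$ outside $[c',c'']$. Let $\mathcal N$ be the grid of step $1/K$ in $[c',c'']$ that starts at $c'$. Define
$$\varepsilon_i(c)=\mathbb P(h_i<c\mid Q_i),\qquad d_i(c)=\mathbb E\min\{\varepsilon_i(c),1-\varepsilon_i(c)\},\qquad d(c)=\sum_id_i(c).$$
Thus $d_i(c)$ is the error probability of the guess $\mathbf 1\{\varepsilon_i(c)<1/2\}$ for the bit $\mathbf 1\{h_i\ge c\}$.

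*Step 1: the feedback resolves at most $q-1$ thresholds.* Take grid points $x_1<\dots<x_q$ and a user $i$. The $q$ guesses at these points form a nonincreasing binary sequence. Their sum lies in $\{0,\dots,q\}$ and is a function of $Q_i$, so it omits some value $k$.

If $0<k<q$, the guesses at $x_k$ and $x_{k+1}$ always agree. One of them is then wrong whenever $x_k\le h_i<x_{k+1}$, so
$$d_i(x_k)+d_i(x_{k+1})\ge\mathbb P(x_k\le h_i<x_{k+1}).$$
If $k=0$, then $d_i(x_1)=\mathbb P(h_i<x_1)$. If $k=q$, then $d_i(x_q)=\mathbb P(h_i\ge x_q)$. Both probabilities are bounded below by a positive constant.

In all cases, some consecutive pair satisfies $d_i(x_l)+d_i(x_{l+1})\ge\eta_0(x_{l+1}-x_l)$, for a constant $\eta_0>0$. One pair works for at least $K/q$ users. With $\eta_1=\eta_0/(2q)$, any $q$ grid points therefore contain two distinct points with
$$d(x)+d(x')\ge2\eta_1K|x-x'|.\tag{11}$$

Scan the grid in order of increasing $d$. Put the first point in a set $\mathcal C_0$. Add each later point $c$ if $d(c)<\eta_1K\operatorname{dist}(c,\mathcal C_0)$ at that moment. No two chosen points satisfy (11), so $|\mathcal C_0|<q$. At the end,
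$$d(c)\ge\eta_1K\operatorname{dist}(c,\mathcal C_0)\qquad\text{for all }c\in\mathcal N.\tag{12}$$

*Step 2: an unresolved threshold loses users.* Given the reports, $\mathcal J$ is fixed and the $h_i$ are independent. Hence
$$\mathbb P(H\ge c\mid Q_1,\dots,Q_K)\le\exp\Big(-\sum_{i\in\mathcal J}\varepsilon_i(c)\Big).$$
Apply this at the smallest grid point, if there is one, where the sum exceeds $\log K$. With probability at least $1-1/K$, we get $\sum_{i\in\mathcal J}\varepsilon_i(c)\le\log K$ at every grid point $c\le H$.

Put $\xi_i(c)=(1-2\varepsilon_i(c))^+-\mathbf 1\{h_i\ge c\}$. Since $1\le(1-2\varepsilon)^++2\varepsilon$, at those grid points
$$\sum_{i\in\mathcal J}w_i\le\sum_{i=1}^Kw_i\mathbf 1\{h_i\ge c\}+\sum_{i=1}^Kw_i\xi_i(c)+2\overline w\log K.\tag{13}$$

The variables $\xi_i(c)$ are independent and bounded by $1$ in absolute value. Conditioning on $Q_i$ gives $\mathbb E\xi_i=-d_i$ and $\mathbb E\xi_i^2\le\mathbb E|\xi_i|\le3d_i$. Take $\theta=1/(6\overline w)$. From $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
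$$\mathbb E\exp\Big(\theta\sum_iw_i\xi_i(c)\Big)\le\exp\big(-\theta\underline w\,d(c)/2\big).$$
By Markov's inequality and a union bound, with probability at least $1-C/K$,
$$\sum_iw_i\xi_i(c)\le-\frac{\underline w}2\,d(c)+\frac2\theta\log K\qquad\text{for all }c\in\mathcal N.$$

Suppose that both events hold and that $H\in[c',c'']$. Round $H$ down to $c\in\mathcal N$, which changes $R$ by at most $C/K$. Then (12) and (13) give, for a constant $\eta>0$,
$$Y\le\psi(c)-2\eta\operatorname{dist}(c,\mathcal C_0)+C\frac{\log K}K.\tag{14}$$

*Step 3: construction of the menu.* For each $x\in\mathcal C_0$, let $\tilde x$ maximize $c\mapsto\bar\psi(c)-\eta|c-x|$ on $\mathcal N$. Let $\mathcal C=\{\tilde x:x\in\mathcal C_0\}$. By the triangle inequality,
$$\bar\psi(c)-2\eta|c-x|\le\bar\psi(\tilde x)-\eta|c-\tilde x|\qquad\text{for all }c\in\mathcal N.\tag{15}$$

The variable $K(\psi(c)-\psi(\tilde x))$ is a sum of independent bounded terms, with variance at most $CK|c-\tilde x|$. By Bernstein's inequality, it exceeds its mean by more than $\eta K|c-\tilde x|+C\log K$ with probability at most $K^{-2}$. Take a union bound over $c$ and $x$, and combine with (14) and (15). Outside an event of probability at most $C/K$, the condition $H\in[c',c'']$ implies
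$$Y\le\max_{c\in\mathcal C}\psi(c)+C\frac{\log K}K.\tag{16}$$

*Step 4: the remaining events.* By Proposition 2, we may also assume that $\sup|\psi-\bar\psi|\le\Lambda/8$, at the cost of a further probability $C/K$.

If $\max_{\mathcal C}\bar\psi<3\Lambda/4$, replace $\mathcal C$ by one maximizer of $\bar\psi$. This deterministic change can only increase the right side of (16) on our event. We now have $\max_{\mathcal C}\psi\ge5\Lambda/8$. If $H\notin[c',c'']$, then $Y\le\psi(H)\le3\Lambda/8$, so (16) holds in that case too.

On the exceptional event, use $Y\le\Lambda+K^{-1/2}\sup|G_K|$. By the Cauchy–Schwarz inequality, this event contributes at most $C/K$ to $\mathbb EY$. $\square$

### E. Proof element 3: from weighted rates to utility

From now on, take $u_i=u_{\mu_K}(\lambda_i)$ and $w_i=g'(u_i)=w_K(\lambda_i)$. Then $\mathbb E\psi=\Psi_K$ and $\frac1K\sum_iw_iu_i=\Psi_K^\star$.

**Proposition 4.** We have
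$$V_{K,q}-\bar V_K\le\sup_{0<|\mathcal C|<q}\mathbb E\max_{c\in\mathcal C}\psi(c)-\Psi_K^\star+C\frac{\log K}K.\tag{17}$$
Every menu policy $\pi$ with thresholds in $[c_-/2,c_++1]$ satisfies
$$V(\pi)-\bar V_K\ge\mathbb E\psi(\hat c)-\Psi_K^\star-\frac CK\sum_i(\tilde U_i-u_i)^2.\tag{18}$$

**Proof.** Concavity gives $g(U)\le g(u_i)+w_i(U-u_i)$. Averaging and applying Proposition 3 yields (17). For (18), both $\tilde U_i$ and $u_i$ lie between positive constants. Use (2) and Taylor's formula for $g$ at $u_i$. $\square$

### F. Putting it all together

**Proof of Theorem 1.** The first inequality follows from (2), and the second holds because $\pi_{\mu_K}\in\Pi_2$. For $q=2$, the menus in (17) are singletons, and $\mathbb E\psi(c)\le\Psi_K^\star$. For $q=\infty$, Proposition 2 gives $\mathbb E\sup\psi\le\Psi_K^\star+CK^{-1/2}$. $\square$

In the remaining proofs, $K$ is large and constants may depend on $\nu$.

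**Proof of Theorem 2(a).** By Proposition 1(iii), $\Psi_K$ has a unique maximizer $c_K\to c_*$, so $\mu_K=\delta_{c_K}$. Moreover,
$$\Psi_K(c)\le\Psi_K^\star-\eta\min\{(c-c_K)^2,1\}\qquad\text{for all }c\ge0.\tag{19}$$
For $t$ such that $c(t):=c_K+tK^{-1/3}\ge0$, define
$$\Delta_t(h)=R(c(t))\mathbf 1\{h\ge c(t)\}-R(c_K)\mathbf 1\{h\ge c_K\},$$
$$X_K(t)=K^{2/3}\big(\psi(c(t))-\psi(c_K)\big)=K^{-1/3}\sum_iw_i\Delta_t(h_i).$$

The mean of $X_K(t)$ tends to $-\beta t^2/2$. The covariance of $X_K(t)$ and $X_K(t')$ tends to $\sigma^2\min(|t|,|t'|)\mathbf 1\{tt'>0\}$. The summands are $O(K^{-1/3})$. By Lindeberg's theorem, the finite-dimensional laws of $X_K$ converge to those of $X(t)=\sigma B(t)-\beta t^2/2$. Second moments are bounded, so
$$\mathbb E\max_{\mathcal T}X_K\to\mathbb E\max_{\mathcal T}X\qquad\text{for every nonempty finite }\mathcal T.\tag{20}$$
By Brownian scaling, the supremum of this limit over $0<|\mathcal T|<q$ is $(\sigma^4/\beta)^{1/3}M_q$.

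*Upper bound.* Since $\mathbb E\psi(c_K)=\Psi_K^\star$, inequality (17) reduces the task to bounding $\mathbb E\max_{\mathcal T}X_K$ uniformly in $\mathcal T$. The centered part of $X_K(t)$ is $K^{1/6}(G_K(c(t))-G_K(c_K))$.

Fix $L\ge1$. Consider the shell $2^jL\le|t|\le\min(2^{j+1}L,K^{1/3})$, for $j\ge0$. By Proposition 2, the supremum of the centered part on this shell has second moment at most $C2^jL$. By (19), the mean is at most $-\eta4^jL^2$. On the set $|t|\ge K^{1/3}$, the corresponding bounds are $CK^{1/3}$ and $-\eta K^{2/3}$. Using $(x-y)^+\le x^2/(4y)$ for $y>0$ and summing, we get
$$\mathbb E\Big(\sup_{|t|\ge L}X_K(t)\Big)^+\le\frac CL+CK^{-1/3}.$$
Since $X_K(0)=0$, this bounds the loss from replacing by $0$ all points of $\mathcal T$ outside $[-L,L]$.

Next, fix $\delta\in(0,1)$ and round the remaining points towards zero onto $\delta\mathbb Z$. The means change by at most $CL\delta$. There are at most $3L/\delta$ grid points. Summing the fourth-moment bound of Proposition 2 over them, the expected largest change of the centered part is at most $C(L\delta)^{1/4}$.

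Neither operation increases $|\mathcal T|$, and only finitely many sets remain. Apply (20), let $\delta\to0$, and then let $L\to\infty$.

*Lower bound.* Fix $\mathcal T$ with $0<|\mathcal T|<q$. Choose $\mathcal T$ or $-\mathcal T$ by a fair coin, and use the corresponding points $c(t)$ as the menu. The server selects $\hat c=c(\hat t)$, where $\hat t$ maximizes $\psi(c(t))$ over the chosen set. By (20) and the symmetry of $X$,
$$K^{2/3}\big(\mathbb E\psi(\hat c)-\Psi_K^\star\big)\to\mathbb E\max_{\mathcal T}X.$$

It remains to show that the last term of (18) is $o(K^{-2/3})$. Changing one $h_i$ moves each $X_K(t)$ by $O(K^{-1/3})$, and the limit $X$ almost surely has no ties on a finite set. Hence $\mathbb P(\hat t=t\mid h_i)$ converges to a constant $p_t$, uniformly in $i$ and $h_i$. The coin ensures that $p_t=p_{-t}$. Since $\mathbb E|\Delta_t(h_i)|=O(K^{-1/3})$, we have, uniformly in $i$,
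$$\begin{aligned}\tilde U_i-u_i&=\sum_t\mathbb E\big[\mathbb P(\hat t=t\mid h_i)\,\Delta_t(h_i)\big]\\&=K^{-1/3}\,r_{\lambda_i}'(c_K)\sum_tt\,p_t+o(K^{-1/3})=o(K^{-1/3}).\end{aligned}$$
Now apply (18) and take the supremum over $\mathcal T$.

*Strict inequality.* For finite $q$, a set with fewer than $q$ points misses one of the intervals $(k-1,k)$, $k\in[q]$. The maximizer of $B(t)-t^2/2$ is almost surely unique, and it lies in each of these intervals with positive probability. Hence
$$M_q\le\max_{k\in[q]}\mathbb E\sup_{t\notin(k-1,k)}\big(B(t)-t^2/2\big)<M_\infty.\qquad\square$$

**Proof of Theorem 2(b).** Write $S=\{c_1,\dots,c_{n'}\}$ with $n'\ge n$, and extend $\Gamma$ to $[n']$ by (4). By Lindeberg's theorem, $(G_K(c_j))_j$ converges in law to $\Gamma$. Proposition 2 gives uniform integrability. No nontrivial combination of the indicators $\mathbf 1\{h\ge c_j\}$ is almost surely constant, so $\Gamma$ has a positive density.

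*The constants.* Let $f_A(y)$ be the expression in braces in (5). It is convex, and it is unchanged when a constant is added to all coordinates of $y$. The singletons give
$$\max_Af_A(y)\ge\sum_jp_jy_j-\min_jy_j,$$
with equality when $q=2$. Hence the minimum in (5) is attained, and $\kappa_2=0$.

Since $\Gamma$ has a positive density, enlarging $A$ strictly increases $f_A$. Evaluating at a minimizer for $q+1$ gives $\kappa_q<\kappa_{q+1}$ when $q\le n$. For $q\ge n+1$, every set $A$ is allowed, so $\kappa_q=\kappa_\infty$.

*Upper bound.* Fix $y\in\mathbb R^{n'}$, on which the constants in this part may depend. By Proposition 1(ii), there is a continuous function $z$ on $[a,b]$ such that
$$Z(c):=\int z(\lambda)r_\lambda(c)\,\nu(d\lambda)$$
satisfies $Z(c_j)=-y_j$ for all $j$. Define $Z_K$ in the same way from $\nu_K$. Then $Z_K\to Z$ uniformly.

Use the perturbed weights $w_i'=w_i+K^{-1/2}z(\lambda_i)$. Let $u_i'=(w_i')^{-1/\alpha}=u_i+O(K^{-1/2})$. The tangent bounds for $g$ at $u_i'$ and at $u_i$ give, for all $U\ge0$,
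$$g(U)\le g(u_i)+w_i'(U-u_i)+(w_i-w_i')(u_i'-u_i).$$
The last term is $O(1/K)$. We also have
$$\frac1K\sum_iw_i'u_i=\Psi_K^\star+K^{-1/2}\int Z_K\,d\mu_K,\qquad\int Z_K\,d\mu_K\to-\sum_{j\le n}p_jy_j.$$
Apply Proposition 3 with the weights $w_i'$, and Proposition 2 with the weights $z(\lambda_i)$. We obtain
$$\sqrt K(V_{K,q}-\bar V_K)\le\sup_{0<|\mathcal C|<q}\mathbb E\max_{c\in\mathcal C}Y_K(c)+\sum_{j\le n}p_jy_j+o(1),$$
where $Y_K=\sqrt K(\Psi_K-\Psi_K^\star)+G_K+Z_K$.

Let $c_{j(c)}$ be a point of $S$ nearest to $c$, and consider the excess
$$E_K(c)=\big(Y_K(c)-G_K(c_{j(c)})+y_{j(c)}\big)^+.$$
Fix $\delta\in(0,1)$. Within distance $\delta$ of $S$, Proposition 2 bounds the expected supremum of $E_K$ by $C\sqrt\delta+o(1)$. Elsewhere, $\Psi_K-\Psi_K^\star\le-\eta_\delta$ for some $\eta_\delta>0$. There $E_K\le(2\sup|G_K|+C-\eta_\delta\sqrt K)^+$, whose mean tends to zero. Letting $\delta\to0$ shows that $\mathbb E\sup E_K\to0$. Therefore
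$$\limsup_K\sqrt K(V_{K,q}-\bar V_K)\le\max_{A\subseteq[n'],\ 0<|A|<q}\mathbb E\max_{j\in A}(\Gamma_j-y_j)+\sum_{j\le n}p_jy_j.$$
Let $y_j\to+\infty$ for $j>n$, and minimize over the other coordinates. This gives the bound $\kappa_q$.

*Lower bound.* Let $y$ attain (5). Each $f_A$ is differentiable. Its gradient is $p$ minus the law of $\operatorname{argmax}_{j\in A}(\Gamma_j-y_j)$. At the minimizer $y$, zero is a convex combination of the gradients of those $f_A$ with $f_A(y)=\kappa_q$.

Draw a random set $A$ with the coefficients of this combination, independently of everything else. Then $j^\star=\operatorname{argmax}_{j\in A}(\Gamma_j-y_j)$ has law $p$, and consequently $\mathbb E\Gamma_{j^\star}=\kappa_q$.

Choose $\delta_K\to0$ slowly enough that $\delta_K\ge1/K$ and
$$p_{K,j}:=\mu_K([c_j-\delta_K,c_j+\delta_K])\to p_j\qquad\text{for all }j\in[n].$$
Draw independent thresholds $\zeta_j$ from $\mu_K$ conditioned on these intervals. Use the menu $\{\zeta_j:j\in A\}$, and select $\hat c=\zeta_{\hat\jmath}$, where
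$$\hat\jmath=\operatorname{argmax}_{j\in A}\big(G_K(\zeta_j)-y_j\big).$$
The server can compute this index from the reports.

By Proposition 2, the oscillation of $G_K$ on these intervals tends to zero in $L^4$. Hence $\mathbb EG_K(\hat c)\to\kappa_q$. For the same reason, $\mathbb P(\hat\jmath=j\mid\zeta_j)\to p_j$ uniformly in $\zeta_j$. On the $j$-th interval, the law $\hat\mu_K$ of $\hat c$ has density $\mathbb P(\hat\jmath=j\mid\zeta_j)/p_{K,j}$ with respect to $\mu_K$. So $(1-\epsilon_K)\hat\mu_K\le\mu_K$ for some positive $\epsilon_K\to0$.

We now correct this law. With probability $1-\epsilon_K$, use the rule above. Otherwise, use a single threshold drawn from $(\mu_K-(1-\epsilon_K)\hat\mu_K)/\epsilon_K$. The selected threshold now has law exactly $\mu_K$. Since $\Psi_K=\Psi_K^\star$ on the support of $\mu_K$,
$$\mathbb E\psi(\hat c)=\Psi_K^\star+\big(\kappa_q+o(1)\big)K^{-1/2}.$$

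It also follows that $\tilde U_i-u_i=\mathbb E\chi_i(\hat c)$, where $\chi_i(c)=R(c)\mathbf 1\{h_i\ge c\}-r_{\lambda_i}(c)$. Condition on the seed, which fixes a menu of at most $n$ points. For each point $c$ of this menu, the variables $\chi_i(c)$ are independent, centered and bounded. Bessel's inequality gives
$$\sum_i\Big(\mathbb E\big[\mathbf 1\{\hat c=c\}\chi_i(c)\mid\omega\big]\Big)^2\le C.$$
Sum over the menu and average over the seed, using the triangle inequality in $\mathbb R^K$. We get $\sum_i(\tilde U_i-u_i)^2\le Cn^2$. The last term of (18) is therefore $O(1/K)$, which completes the proof. $\square$

## VI. Numerical Example

Take $\alpha=1$, so that $e^{V(\pi)}$ is the geometric mean of the user rates. Let half of the users have mean SNR $0$ dB, and the other half $30$ dB.

- **One threshold.** By the argument for (10), every sequence of fixed thresholds satisfies
$$\limsup_K\ \tau e^{V(\pi)}\le\max_{c\ge0}\ \log(1+c)\,e^{-c/2}<0.4351.$$
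- **Two thresholds.** Use $c=1$ and $c=200$ with equal probability. By (2), $\tau U_i\ge0.12749$ for the weak users and $\tau U_i\ge2.5172$ for the strong users. Hence $\tau e^{V(\pi)}>0.566$ for every even $K$.

With the same single bit of feedback, randomization raises the geometric mean rate by more than $30\%$ for large $K$. This ratio is unbounded as the mean SNR $\overline\gamma$ of the strong users grows. Indeed, the first bound does not change, while the thresholds $1$ and $\overline\gamma$ give the strong users $\tau U_i\ge\log(1+\overline\gamma)/(2e)$.

The simulations of [9] use two classes whose mean SNRs have ratio $5<3+2\sqrt2$. By Theorem 3, one threshold is asymptotically optimal there, in agreement with those simulations.

## VII. Conclusion

For Rayleigh fading with mean SNRs in a fixed interval, one bit of feedback suffices for asymptotically optimal fair user selection, provided that the threshold may be randomized. For $\alpha>0$, a fixed threshold works for all topologies exactly under condition (6). In the two regimes of Theorem 2, we also obtained the exact second-order gain from any number of feedback symbols, and showed that menus of common thresholds achieve it. We have not determined the exact order of the gap in the remaining degenerate cases, such as $\Psi''(c_*)=0$, or the gain from several rounds of feedback.

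## Appendix: Proof of Proposition 1

(i) We have $(\log r_\lambda)'(c)=1/s(c)-\lambda$. So for $\lambda\in[a,b]$, the function $r_\lambda$ is strictly increasing on $[0,c_-]$ and strictly decreasing on $[c_+,\infty)$. Projecting onto $I$ thus strictly improves any law that has mass outside $I$. The same monotonicity gives $S\subseteq I$.

The laws on $I$ form a compact set. On this set, $F$ is jointly continuous in $(\mu,\nu)$, so a maximizer exists.

The derivative of $F$ at $\mu^\star$ in the direction $\delta_c-\mu^\star$ is $\Psi(c)-\int\Psi\,d\mu^\star$. It is nonpositive for every $c$. Hence $\mu^\star$ is supported on $S$, and
$$\Psi^\star=\int\Psi\,d\mu^\star=\int w\,u_{\mu^\star}\,d\nu.$$
The set $S$ is finite because $\Psi$ is analytic and nonconstant.

(ii) Suppose that $\operatorname{supp}\nu=\{l_1,\dots,l_k\}$ is finite. We use the identity
$$\frac1{\log(1+c)}=\int_0^\infty(1+c)^{-t}\,dt=\int_0^\infty e^{-cx}v(x)\,dx,$$
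where $v(x)>0$ is the integral over $t>0$ of the gamma density with shape $t$ and unit scale, evaluated at $x$. The function $D$ of (7) therefore satisfies
$$\prod_{j=1}^k(\partial+l_j)^2\,D(c)=\tau\Psi^\star\int_0^\infty\prod_{j=1}^k(l_j-x)^2\,e^{-cx}v(x)\,dx>0.$$
By Rolle's theorem, each operator $\partial+l=e^{-lc}\,\partial\,e^{lc}$ reduces the number of zeros, counted with multiplicity, by at most one. So $D$ has at most $2k$ zeros. Each point of $S$ is a zero of multiplicity at least two, so $|S|\le k$.

Thus, whether or not it is finite, $\operatorname{supp}\nu$ has at least $|S|$ points. A nontrivial real combination of $|S|$ distinct exponentials has at most $|S|-1$ real zeros. It cannot vanish on $\operatorname{supp}\nu$, which proves linear independence.

(iii) Let $\alpha>0$. By strict concavity of $g$, all maximizers have the same $u_\mu$ on $\operatorname{supp}\nu$. They therefore have the same $\Psi$ and the same $S$. By (ii), they coincide. If $\alpha=0$, then $\Psi$ does not depend on the maximizer, and $|S|=1$ gives uniqueness.

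Joint continuity of $F$, compactness and uniqueness imply $\mu_K\to\mu^\star$. The functions $r_\lambda(c)$, and their first two derivatives in $c$, are continuous on $[a,b]\times[0,\infty)$ and vanish uniformly as $c\to\infty$. The uniform convergence of $w_K$, and of $\Psi_K$ with two derivatives, follows. $\square$
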